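\documentclass[11pt]{amsart}

\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\sll}{\mathfrak{sl}_2}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}

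\title{Real spectrum and symmetry of the curvature of dynamic pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Jacobi equation of a regular dynamic pair, for instance of a system of second order ODEs, when no metric is given. The main result is a converse to the reality of the Sturm--Liouville spectrum. Suppose that along a trajectory the curvature operator is analytic, or is smooth and satisfies a constant rank condition. Then it is symmetric in some positive definite invariant metric if and only if the Dirichlet eigenvalues of the Jacobi equation are real and semisimple for every positive weight, that is, in every parametrization of time. Reality alone is equivalent to a block triangular form with symmetric diagonal blocks. Both statements fail without the rank condition. The proofs treat the weight as a control and use the Jordan algebra generated by the curvature. Under open nondegeneracy conditions we deduce local spectral characterizations of semi-Hamiltonian pairs with definite metric and of Euler--Lagrange systems with definite Hessian and at least three degrees of freedom.
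\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the Jacobi equation
\[
D_X^2V+KV=0
\]
of a regular \emph{dynamic pair} $(X,\VV)$, formed by a vector field $X$ and a distribution $\VV$ of rank $m$ on a manifold. Such pairs describe sprays, systems of second order ODEs and a class of control-affine systems. Jakubczyk and Kry\'nski assigned to them a curvature operator $K$ and a covariant derivative $D_X$ in \cite{JK1}, and estimated their conjugate points in \cite{JK2}. A pair carries no distinguished metric. Nevertheless, the Bonnet--Myers theorem of \cite{JK2} assumes that $K$ is symmetric in some positive definite metric parallel along the trajectory. An example given there shows that conjugate points may disappear when this symmetry is broken.

Our aim is to show that the symmetry can be recognized without any reference to a metric. Along a segment of a trajectory consider the eigenvalue problem
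\begin{equation}\label{eq-problem}
D_X^2V+KV+\lambda\rho V=0,\qquad V(0)=V(T)=0,
\end{equation}
where the weight $\rho$ is a positive scalar function. Choosing $\rho$ amounts to choosing a time parameter. If $K$ is symmetric, all eigenvalues are real and semisimple. We prove the converse for analytic $K$, and for smooth $K$ subject to a constant rank condition. \emph{If the eigenvalues are real and semisimple for every weight, then there is a positive definite parallel metric in which $K$ is symmetric.} If they are only assumed real, the same holds for the diagonal blocks of a triangular form of $K$. When $K$ is also pointwise diagonalizable over $\R$, the absence of such a form always produces a conjugate point which disappears, and scalar perturbations of $K$ suffice to exhibit it.

Mechanics gives one motivation. Problem \eqref{eq-problem} describes the normal modes of a string of density $\rho$ in a field of positional forces $K$, which need not be potential. A non-real eigenvalue is an oscillatory instability known as flutter \cite{Bol}. In the analytic case our result says that the forces are potential, for a suitable scalar product, exactly when no distribution of mass produces flutter or a Jordan block. A second motivation is the inverse problem of the calculus of variations, which is traditionally treated through the Helmholtz conditions (see \cite{CPT,DP,Dou}). For systems of at least three equations satisfying two open nondegeneracy conditions, we obtain a spectral criterion for the local existence of a Lagrangian with positive definite Hessian.

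The oscillation theory of symmetric systems goes back to Morse \cite{Mor}. Outside this class, conjugate points were studied for indefinite metrics by Helfer \cite{Hel}, who found that they can annihilate in pairs, and for curvature with parallel eigenspaces in \cite{HM,JK2}. The closest converse statement known to us is finite-dimensional. Al Ahmadieh \cite{AlA}, building on \cite{AV}, showed that if $\det(A+\diag(x_1,\dots,x_n))$ is a real stable polynomial, then $A$ is block triangular with Hermitian blocks, up to a permutation and diagonal equivalence. There every coordinate has its own parameter. In \eqref{eq-problem} all $m$ components share one parameter, and the corresponding statement is false for general smooth $K$ (Example \ref{ex-smooth}). Our method comes from control theory on Lie groups, where enlarging an attainable set by conjugation and by recurrence is a standard idea \cite{JuK,JuS}. Jacobi equations with matrix-valued controls are used in proofs of Franks' lemma, as in \cite{LRR}. We have one scalar control, and the group which it generates is given by the Tits--Kantor--Koecher construction (see \cite{Jac2}).

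Section \ref{s-pairs} recalls dynamic pairs and introduces the curvature algebra. The main Theorems \ref{thm1} and \ref{thm2} are stated in Section \ref{ss-results}, together with a controllability result, Theorem \ref{thm3}. Scalar perturbations of the Jacobi equation are studied in Section \ref{ss-control} and used in the proofs in Section \ref{ss-proofs}. Section \ref{s-Ham} treats semi-Hamiltonian and Lagrangian systems. Section \ref{s-examples} contains examples, including two which show the role of the hypotheses.

\section{Dynamic pairs and the curvature algebra}\label{s-pairs}

\subsection{Dynamic pairs}

We follow \cite{JK1,JK2}. All data are $C^\infty$-smooth. A pair $(X,\VV)$ is \emph{regular} if $X$ has no zeros, the distribution $\DD=\VV+[X,\VV]$ has rank $2m$, and $[X,\DD]\subset\DD$. Then $\VV$ admits \emph{normal frames} $V_1,\dots,V_m$, both locally and along any embedded segment $c\colon[0,T]\to M$ of a trajectory of $X$. These are the frames for which
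\[
[X,[X,V_i]]=-\sum_jK^j_iV_j
\]
with some functions $K_i^j$. Two normal frames along $c$ differ by a constant matrix. The matrix $(K_i^j)$ defines the \emph{curvature operator} $K\colon\VV\to\VV$, and $D_X$ is the derivative along $X$ for which normal frames are parallel. A metric on $\VV$ is \emph{invariant} if it is parallel for $D_X$.

We fix $c$ and a normal frame along it, and write $K(t)$ for the curvature matrix at $c(t)$. Every smooth matrix function arises in this way, from the linear system $\ddot x=-K(t)x$. Scalars are identified with multiples of the identity matrix. For a scalar function $q$ we consider the equation
\begin{equation}\label{eq-q}
\ddot y+(K(t)+q(t))y=0.
\end{equation}
A time $t^*>0$ is a \emph{conjugate time of} $K+q$ if a nontrivial solution vanishes at $0$ and at $t^*$. For $q=0$ these are the conjugate times of the pair \cite[Proposition 3.12]{JK2}.

\subsection{Curvature algebra}

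By a \emph{Jordan algebra} we mean a linear space of real $m\times m$ matrices which contains $1$ and is closed under the product $A\circ B=\frac12(AB+BA)$. Together with $A$ and $B$ it contains $ABA$ and all real polynomials in $A$. In particular, it contains the nilpotent part of $A$, its real spectral projections, and its inverse when this exists. Intervals will always be compact and of positive length.

\begin{definition}
The \emph{curvature algebra} $\JJ$ of $c$ is the Jordan algebra generated by the matrices $K(t)$, $t\in[0,T]$. The segment $c$ is \emph{uniform} if, for every interval $I\subset[0,T]$, the matrices $K(t)$, $t\in I$, already generate $\JJ$.
\end{definition}

\begin{remark}\label{r-uniform}
Uniformity is the constant rank condition mentioned above. It holds if $K(t)$ is analytic, because then the linear span of $K(I)$ does not depend on $I$. In the smooth case every segment contains a uniform one: take a subsegment whose curvature algebra has the least dimension.
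\end{remark}

We shall need the following facts from the representation theory of Jordan algebras (cf.\ \cite{Jac2}). We include short proofs.

\begin{lemma}\label{lem-Jordan}
Let $\JJ$ be a Jordan algebra which acts irreducibly on $\R^m$.

(i) The form $\tr(AB)$ is nondegenerate on $\JJ$.

(ii) If all elements of $\JJ$ have only real eigenvalues, then they are all symmetric with respect to one positive definite scalar product.
\end{lemma}

\begin{proof}
(i) Let $\mathcal N$ be the kernel of the form. Since $\tr((N\circ A)B)=\tr(N(A\circ B))$, we have $\mathcal N\circ\JJ\subset\mathcal N$. Every $N\in\mathcal N$ is nilpotent, as $\tr N^k=0$ for $k\ge1$. By Jacobson's version of Engel's theorem \cite[Chapter II, Theorem 1]{Jac1}, a set of nilpotent matrices closed under $AB+BA$ has a nonzero common kernel. Let $E$ be the common kernel of $\mathcal N$. For $v\in E$, $A\in\JJ$ and $N\in\mathcal N$ we have $NAv=(NA+AN)v=0$. Thus $E$ is invariant, so $E=\R^m$ and $\mathcal N=0$.

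(ii) Now $\tr A^2\ge0$ on $\JJ$, so the form is positive definite by (i). Hence the nilpotent part of each element vanishes. It follows that $\JJ$ is spanned by projections, and so by involutions. Let $\Gamma$ be the group generated by the involutions in $\JJ$. It acts on $\JJ$ by conjugation and preserves the form. Therefore the set $\{\gamma B\gamma^{-1}:\gamma\in\Gamma\}$ is bounded for every $B$ in the associative algebra $\mathcal A$ generated by $\JJ$.

Suppose that $\|\gamma_n\|\to\infty$ for some $\gamma_n\in\Gamma$. We have $\|\gamma_n^{-1}\|\ge1$, since $|\det\gamma_n|=1$. Along a subsequence, $\gamma_n/\|\gamma_n\|\to a\ne0$ and $\gamma_n^{-1}/\|\gamma_n^{-1}\|\to b\neq0$, and then $a\mathcal Ab=0$. This is impossible, because $\mathcal Ab\R^m$ spans $\R^m$. So $\Gamma$ is bounded and preserves a scalar product. Orthogonal involutions are symmetric, which proves (ii).
\end{proof}

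\subsection{The group of a segment}

We identify the space of pairs $(y,\dot y)$ with $\R^2\otimes\R^m$, and $SL_2=SL(2,\R)$ with $SL_2\otimes1$. Put
\[
e=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
f=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad
w=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
\delta(r)=\begin{pmatrix}r&0\\0&r^{-1}\end{pmatrix},
\]
and, for an $m\times m$ matrix $A$,
\[
U(A)=\exp(e\otimes A)=\begin{pmatrix}1&A\\0&1\end{pmatrix},\qquad
L(A)=\exp(-f\otimes A)=\begin{pmatrix}1&0\\-A&1\end{pmatrix}.
\]
Then
\begin{equation}\label{eq-identities}
wL(A)w^{-1}=U(A),\qquad U(C)L(C^{-1})U(C)=\begin{pmatrix}0&C\\-C^{-1}&0\end{pmatrix}.
\end{equation}

For $a,b\in\sll$ and matrices $A,B,C$ we have
\begin{align*}
[a\otimes A,b\otimes B]&=[a,b]\otimes(A\circ B)+\tfrac12\tr(ab)\,1\otimes[A,B],\\
[[A,B],C]&=4A\circ(B\circ C)-4B\circ(A\circ C).
\end{align*}
Hence $[[\JJ,\JJ],\JJ]\subset\JJ$, and
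\[
\g=(\sll\otimes\JJ)\oplus(1\otimes[\JJ,\JJ])
\]
is a Lie algebra. It is the Tits--Kantor--Koecher construction in matrix form. Any ideal containing $f\otimes1$ contains $\sll\otimes1$, then $\sll\otimes\JJ$, and then all of $\g$. In particular $\g=[\g,\g]$.

Let $G\subset SL(2m,\R)$ be the connected Lie subgroup with Lie algebra $\g$. It is closed, because the derived algebra of a matrix Lie algebra is the Lie algebra of an algebraic group \cite[Corollary 7.9]{Bor}. For example, $G=Sp(2m,\R)$ if $\JJ$ consists of all symmetric matrices, and $G=SL(2m,\R)$ if $\JJ$ consists of all matrices.

The \emph{transfer matrix} $\Phi^q_I$ of \eqref{eq-q} over $I=[a,b]$ sends $(y(a),\dot y(a))$ to $(y(b),\dot y(b))$. It is the value at $b$ of the solution of
\begin{equation}\label{eq-transfer}
\dot\Phi=\big(e\otimes1-f\otimes(K+q)\big)\Phi,\qquad\Phi(a)=1.
\end{equation}
For real $q$ it belongs to $G$. For any $2m\times2m$ matrix $\Phi$ we denote by $P(\Phi)$ and $Q(\Phi)$ its upper right and lower right blocks. Thus $t$ is a conjugate time of $K+q$ exactly when $P(\Phi^q_{[0,t]})$ is singular.

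\section{Spectrum and conjugate points}\label{s-spectrum}

\subsection{Main results}\label{ss-results}

A \emph{weight} is a smooth positive function on $[0,T]$. For a weight $\rho$, the eigenvalues of \eqref{eq-problem} are the zeros of the entire function
\[
\chi_\rho(\lambda)=\det P\big(\Phi^{\lambda\rho}_{[0,T]}\big).
\]
The order of a zero is at least the dimension of the corresponding eigenspace. The eigenvalue is \emph{semisimple} if the two numbers agree. We say that $c$ has \emph{real spectrum} if all eigenvalues are real for every weight.

The Liouville substitution $d\tau=\rho^{1/2}dt$, $\tilde y=\rho^{1/4}y$ turns \eqref{eq-problem} into the problem with weight $1$ for the Jacobi equation in the time $\tau$. So considering all weights means considering all parametrizations of $c$.

\begin{theorem}\label{thm1}
Let $c$ be a uniform segment of a trajectory of a regular dynamic pair. The curvature $K$ is symmetric along $c$ with respect to some positive definite invariant metric if and only if, for every weight, all eigenvalues of \eqref{eq-problem} are real and semisimple.
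\end{theorem}

The second result drops semisimplicity and relates the spectrum to conjugate points. We say that conjugate times \emph{persist} along $c$ if the following holds. Whenever $q$ is a weight and $t^*\in(0,T)$ is a conjugate time of $K+q$, any given neighbourhood of $t^*$ contains a conjugate time of $K+\tilde q$ for all weights $\tilde q$ uniformly close enough to $q$.

\begin{theorem}\label{thm2}
For a uniform segment $c$ the following conditions are equivalent.
\begin{enumerate}
\item[(a)] The segment has real spectrum.
\item[(b)] All elements of the curvature algebra have only real eigenvalues.
\item[(c)] In some normal frame $K(t)$ is block upper triangular, with symmetric diagonal blocks of sizes independent of $t$.
\end{enumerate}
If every $K(t)$ is diagonalizable over $\R$, they are also equivalent to
\begin{enumerate}
\item[(d)] Conjugate times persist along $c$.
\end{enumerate}
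\end{theorem}

\begin{remark}
If $K$ has no proper nonzero parallel invariant subbundle, then (c) is the symmetry assumption of \cite[Theorem 3.6]{JK2}. The additional hypothesis for (d) is needed. The curvature in \cite[Example 5.4]{JK2} is multiplication by a non-real number $\kappa$ on $\R^2=\mathbb C$. Solutions of \eqref{eq-q} then satisfy $\frac d{dt}\im(\bar y\dot y)=-|y|^2\im\kappa$. So $K+q$ never has conjugate times, and (d) holds although (b) fails.
\end{remark}

Both theorems rest on the following description of the transfer matrices which can be reached with one positive scalar control.

\begin{theorem}\label{thm3}
If $c$ is uniform and every $K(t)$ is diagonalizable over $\R$, then every element of $G$ equals $\Phi^q_{[0,T]}$ for some weight $q$, which can be taken equal to $1$ near $0$ and $T$.
\end{theorem}

\subsection{Scalar perturbations of the Jacobi equation}\label{ss-control}

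For an interval $I\subset[0,T]$ let $\RR(I)\subset G$ be the set of matrices $\Phi^q_I$ with $q$ smooth, positive and equal to $1$ near the ends of $I$. Let $\CC(I)$ be its closure. Transfer matrices depend continuously on $q\in L^1$, so $\CC(I)$ contains $\Phi_I^q$ for every piecewise continuous $q\ge0$. If $I'$ begins where $I$ ends, then
\[
\RR(I')\RR(I)\subset\RR(I\cup I'),\qquad\CC(I')\CC(I)\subset\CC(I\cup I').
\]

Let $\Ss_t$ be the set of matrices whose distance from $\CC(I)$ tends to zero as both ends of $I$ tend to $t$. These are the matrices which can be produced instantly at time $t$. The set $\Ss_t$ is closed and contains $1$. By halving $I$ we see that it is a semigroup. By cutting short pieces off the ends of $[a,b]$ we get
\begin{equation}\label{eq-ends}
\Ss_b\,\CC([a,b])\,\Ss_a\subset\CC([a,b]).
\end{equation}

We shall use one estimate twice. Let $q$ be piecewise continuous on $I=[a,b]$, possibly complex. Let $\gamma(t)$ be the transfer matrix of the scalar equation $\ddot y+qy=0$ over $[a,t]$. If $\Phi$ solves \eqref{eq-transfer}, then $\Psi=\gamma^{-1}\Phi$ satisfies $\dot\Psi=-(\gamma^{-1}f\gamma\otimes K)\Psi$. The entries of $\gamma^{-1}f\gamma$ are, up to sign, products of two entries of the first row of $\gamma$. Hence
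\begin{equation}\label{eq-short}
\Phi^q_I=\gamma(b)\big(1+O(b-a)\big),
\end{equation}
where the constant depends only on $K$, $T$ and a bound for the first row of $\gamma$.

\begin{lemma}\label{lem-instant}
(i) For every $t$, the set $\Ss_t$ contains $SL_2$ and the matrices $L(sK(t))$ and $U(sK(t))$ with $s\ge0$.

(ii) If $t_1\le\dots\le t_n$ lie in $I$ and $\Psi_j\in\Ss_{t_j}$, then $\Psi_n\cdots\Psi_1\in\CC(I)$.
\end{lemma}

\begin{proof}
(i) Take an interval $I$ of length $h$ whose ends tend to $t$. Let $q=\omega_1^2$ for the time $\pi/(2\omega_1)$ and then $q=\omega_2^2$ for the time $\pi/(2\omega_2)$, where the ratio $\omega_1/\omega_2$ is fixed and the two times add up to $h$. The scalar transfer matrix is $\delta(-\omega_1/\omega_2)$, and the first row of $\gamma$ stays bounded as $h\to0$. By \eqref{eq-short}, $\delta(r)\in\Ss_t$ for $r<0$. Taking products, we get the same for all $r\ne0$. By \eqref{eq-ends}, every set $\CC(I)$ is therefore invariant under conjugation by every $\delta(r)$.

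Next, for a constant $q=\kappa\ge0$,
\[
\delta(r)\Phi_I^\kappa\delta(r)^{-1}=
\begin{pmatrix}1+o(1)&r^2h\,(1+o(1))\\-r^{-2}h\,(K(t)+\kappa+o(1))&1+o(1)\end{pmatrix},
\]
where the terms $o(1)$ do not depend on $r$. Taking $r^2=s/h$ and $r^2=h/s$, we find that $U(s)$ and $L(sK(t)+s\kappa)$ belong to $\Ss_t$ for $s>0$. The choice $\kappa=0$ gives $L(sK(t))$. Letting $s\to0$ with $s\kappa$ fixed gives $L(a)$ for all $a\ge0$.

The element $w=U(1)L(1)U(1)$ has order four, so $U(1)$ and $L(1)$ are invertible in $\Ss_t$. Thus $\Ss_t$ contains $U(a)$ and $L(a)$ for all real $a$, and hence it contains $SL_2$. Finally, $U(sK(t))\in\Ss_t$ by \eqref{eq-identities}.

(ii) In view of \eqref{eq-ends} it suffices to show that $1\in\CC(I)$ for every $I$. Take $q=\omega^2$ with $\omega|I|\in2\pi\mathbb Z$. Conjugation by $\delta(\sqrt\omega)$ turns the coefficient in \eqref{eq-transfer} into $\omega(e-f)\otimes1-\omega^{-1}f\otimes K$. The first term generates an orthogonal rotation by a whole number of turns. So $\delta(\sqrt\omega)\Phi^q_I\delta(\sqrt\omega)^{-1}\to1$ as $\omega\to\infty$.
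\end{proof}

Lemma \ref{lem-instant} produces only positive multiples of the curvature, and only in the order of time. For uniform segments the second restriction is harmless.

\begin{lemma}\label{lem-words}
Let $c$ be uniform and let $I\subset[0,T]$ be an interval.

(i) Every element of $G$ has the form
\begin{equation}\label{eq-word}
\gamma_nL(s_nK(t_n))\cdots\gamma_1L(s_1K(t_1))\gamma_0
\end{equation}
with $\gamma_j\in SL_2$, $s_j\in\R$ and $t_1\le\dots\le t_n$ in $I$.

(ii) A real analytic function on $G$ which vanishes on $\RR(I)$ is identically zero.

(iii) The set $\RR(I)$ has nonempty interior in $G$.
\end{lemma}

\begin{proof}
(i) Choose an interval $I_0\subset I$ for which the span $\mathcal K$ of $K(I_0)$ has the least dimension. Then $K(I')$ spans $\mathcal K$ for every interval $I'\subset I_0$. So each $L(A)$ with $A\in\mathcal K$ has the form \eqref{eq-word} with all times in $I'$. Using consecutive subintervals of $I_0$, we see that every element of the group generated by $SL_2$ and $L(\mathcal K)$ has the form \eqref{eq-word}.

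This group is the connected Lie group whose Lie algebra $\mathfrak h\subset\g$ is generated by $\sll\otimes1$ and $f\otimes\mathcal K$. Since
\[
[[f\otimes A,e\otimes1],f\otimes A]=2f\otimes A^2,
\]
the matrices $A$ with $f\otimes A\in\mathfrak h$ form a Jordan algebra. It contains $\mathcal K$, so by uniformity it contains $\JJ$. Hence $\mathfrak h=\g$.

(ii) By Lemma \ref{lem-instant}, the product \eqref{eq-word} lies in $\CC(I)$ when all $s_j\ge0$. So the function vanishes on it for these $s_j$ and, by analyticity, for all real $s_j$.

(iii) Write $I=[a,b]$ and $\Phi(t)=\Phi^q_{[a,t]}$. For a smooth function $\beta$ supported in the interior of $I$,
\begin{equation}\label{eq-variation}
\Phi(b)^{-1}\frac{d}{d\e}\Big|_{\e=0}\Phi_I^{q+\e\beta}=-\int_I\beta(t)\,\Phi(t)^{-1}(f\otimes1)\Phi(t)\,dt.
\end{equation}
By the implicit function theorem it suffices to find $q$ for which the matrices $\Phi(t)^{-1}(f\otimes1)\Phi(t)$ span $\g$.

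Divide $I$ into $\dim\g$ intervals and define $q$ on them one after another. Suppose that the matrices obtained so far are annihilated by a nonzero $\ell\in\g^*$, and let $\Phi_0$ be the transfer matrix reached. The $G$-conjugates of $f\otimes1$ span an ideal, which is $\g$. So the analytic function
\[
\Psi\mapsto\ell\big((\Psi\Phi_0)^{-1}(f\otimes1)\Psi\Phi_0\big)
\]
is not identically zero on $G$. By (ii), we can choose $q$ on the next interval so that the span grows.
\end{proof}

The last lemma brings in the spectral parameter.

\begin{lemma}\label{lem-kicks}
Suppose that $c$ has real spectrum. Let $0<t_1<t_2<T$, let $a_1,a_2\ge0$, and let $\Phi_0\in\CC([0,t_1])$, $\Phi_1\in\CC([t_1,t_2])$, $\Phi_2\in\CC([t_2,T])$. Then the polynomial
\[
\zeta\mapsto\det P\big(\Phi_2L(a_2\zeta)\Phi_1L(a_1\zeta)\Phi_0\big)
\]
is identically zero or has only real roots.
\end{lemma}

\begin{proof}
By Hurwitz's theorem, the entire functions which are identically zero or have only real zeros form a class closed under locally uniform limits. So this class contains $\chi_\rho$ for all piecewise continuous $\rho>0$. For the same reason we may assume that $a_1,a_2>0$ and that $\Phi_0,\Phi_1,\Phi_2$ are the transfer matrices of one weight $q$.

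For small $\e>0$ put $\omega_j=a_j/(\pi\e)$. Let $\rho_\e=\omega_j^2$ on $[t_j,t_j+2\pi/\omega_j]$ for $j=1,2$, and let $\rho_\e=q$ elsewhere. Take $\lambda=1+\e\zeta$, with $\zeta$ in a compact set, and let $\mu$ be the square root of $\lambda$ near $1$. The scalar transfer matrix of $\lambda\rho_\e$ over the $j$th short interval is
\[
\begin{pmatrix}\cos2\pi\mu&(\omega_j\mu)^{-1}\sin2\pi\mu\\-\omega_j\mu\sin2\pi\mu&\cos2\pi\mu\end{pmatrix}.
\]
It tends to $L(a_j\zeta)$, because $\sin2\pi\mu=\pi\e\zeta+O(\e^2)$. The first row of $\gamma$ is bounded on this interval, so by \eqref{eq-short} the full transfer matrix has the same limit. On the three remaining intervals the transfer matrices tend to $\Phi_0,\Phi_1,\Phi_2$. Thus $\chi_{\rho_\e}(1+\e\zeta)$ converges locally uniformly to the stated polynomial.
\end{proof}

\subsection{Proofs}\label{ss-proofs}

We prove the three theorems in reverse order.

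\begin{proof}[Proof of Theorem \ref{thm3}]
Fix $t$ and a small $s>0$, and put $\Psi=U(sK(t))L(sK(t))\in\Ss_t$. Let $E$ be the eigenspace of $K(t)$ with eigenvalue $\kappa$. On $\R^2\otimes E$ the matrix $\Psi$ acts as an element of $SL_2$ with trace $2-s^2\kappa^2$. This element is elliptic if $\kappa\neq0$, and it is the identity if $\kappa=0$. So $\Psi$ generates a relatively compact group, and $\Psi^{-1}$ is a limit of positive powers of $\Psi$. Therefore
\[
L(-sK(t))=\Psi^{-1}U(sK(t))\in\Ss_t.
\]
It follows that $L(sK(t))\in\Ss_t$ for all real $s$. Lemmas \ref{lem-instant}(ii) and \ref{lem-words}(i) now give $\CC(I)=G$ for every $I$.

By Lemma \ref{lem-words}(iii), $\RR([0,T/2])$ contains a nonempty open set $O\subset G$. For any $\Phi\in G$, the open set $\Phi O^{-1}$ meets the dense set $\RR([T/2,T])$. Hence $\Phi\in\RR([0,T])$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
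Choose a basis adapted to a composition series of $\R^m$ under $\JJ$. Then all elements of $\JJ$ are block triangular. Each diagonal block of $K$ is uniform, and its curvature algebra is the corresponding block of $\JJ$. The function $\chi_\rho$ is the product of the functions of the blocks. Thus, in proving (a)$\Rightarrow$(b)$\Rightarrow$(c), we may assume that $\JJ$ is irreducible.

\medskip
\emph{(a)$\Rightarrow$(b).} Let $0<t_1<T$ and let $\Phi\in\CC([0,t_1])$ have invertible $P=P(\Phi)$. Put $B=Q(\Phi)P^{-1}$. Apply Lemma \ref{lem-kicks} with $\Phi_0=\Phi$, $\Phi_1=1$, $\Phi_2=w$, $a_1=1$ and $a_2=0$. The polynomial is $\det(B-\zeta)\det P$, so
\begin{equation}\label{eq-B}
B\ \text{has only real eigenvalues.}
\end{equation}
For $\Phi=L(-A)w$ we have $P=1$ and $B=A$. So (b) will follow once we know that $\CC([0,t_1])=G$. By Theorem \ref{thm3}, applied to a subinterval of $(0,t_1)$, it suffices to prove that $K_0=K(t_0)$ is diagonalizable over $\R$ for each $t_0\in(0,T)$.

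The eigenvalues of $K_0$ are real, by \eqref{eq-B} with $t_1=t_0$ and $\Phi=L(K_0)w$. Let $N\in\JJ$ be the nilpotent part of $K_0$. We must show that $N=0$.

Take $t_1<t_2=t_0$, and let $\Phi$, $P$, $B$ be as above. Given $r>0$ and complex numbers $\xi,\eta$ with positive imaginary parts, apply Lemma \ref{lem-kicks} with
\[
\Phi_0=L(\re\eta)\Phi,\quad\Phi_1=\delta(r^{-1})w,\quad\Phi_2=wL(K_0+\re\xi),\quad a_1=\im\eta,\quad a_2=\im\xi.
\]
These matrices are admissible by Lemma \ref{lem-instant} and \eqref{eq-ends}. The resulting polynomial has degree $2m$, and its value at $\zeta=i$ is
\[
(-r)^{-m}\det\big((K_0+\xi)(B-\eta)+r^2\big)\det P.
\]
So this value is not zero. Put $Z=(B-\eta)^{-1}$ and $\e=r^2$. Since $\xi$ is arbitrary, the eigenvalues $\mu_1,\dots,\mu_m$ of $K_0+\e Z$ satisfy $\im\mu_j\ge0$. The sum of these imaginary parts is $\e\im\tr Z$. Hence each of them is $O(\e)$ as $\e\to0$.

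Choose a real polynomial $p$ with $p'(K_0)=N$. Then $p'$ vanishes at the eigenvalues of $K_0$, and therefore
\[
\im p(\mu_j)=p'(\re\mu_j)\im\mu_j+O(\e^2)=o(\e).
\]
On the other hand,
\[
\sum_jp(\mu_j)=\tr p(K_0+\e Z)=\tr p(K_0)+\e\tr(NZ)+O(\e^2).
\]
Thus the holomorphic function $\eta\mapsto\tr(N(B-\eta)^{-1})$ is real on the upper half-plane, so it is constant. Its expansion at infinity gives $\tr(NB)=0$.

We have shown that the polynomial function $\det P\cdot\tr(NQ\operatorname{adj}P)$ of $\Phi$ vanishes on $\RR([0,t_1])$. By Lemma \ref{lem-words}(ii) it vanishes on $G$. At $\Phi=L(-A)w$ this says that $\tr(NA)=0$, for every $A\in\JJ$. Lemma \ref{lem-Jordan}(i) gives $N=0$.

\medskip
\emph{(b)$\Rightarrow$(c)} is Lemma \ref{lem-Jordan}(ii).

\medskip
\emph{(c)$\Rightarrow$(a)} holds because the problem for each diagonal block is self-adjoint in $L^2(\rho\,dt)$.

\medskip
\emph{(c)$\Rightarrow$(d).} The conjugate times of $K+q$ are those of its diagonal blocks, so we may assume that $K$ is symmetric. By the Morse index theorem \cite{Mor}, conjugate times are isolated, and their number in $(0,t)$, with multiplicities, equals the index of the form
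\[
\int_0^t\big(|\dot y|^2-\la(K+q)y,y\ra\big)\,ds,\qquad y(0)=y(t)=0.
\]
For small $\tau>0$ the forms with $t=t^*\pm\tau$ are nondegenerate and have different indices. Both properties survive a small change of $q$.

\medskip
\emph{(d)$\Rightarrow$(b)}, when every $K(t)$ is diagonalizable over $\R$. Suppose that $A\in\JJ$ has a non-real eigenvalue. Let $\Pi\in\JJ$ be the spectral projection corresponding to all its non-real eigenvalues. For a large real number $\kappa$, the matrix $C=A+\kappa$ is invertible and $C^2$ has no real eigenvalue on the range of $\Pi$. Put $t_1=T/3$ and $t^*=2T/3$. By Theorem \ref{thm3} and \eqref{eq-identities}, there is a weight $q$ with
\[
\Phi^q_{[0,t_1]}=w,\qquad\Phi^q_{[t_1,t^*]}=U(1-\Pi)\begin{pmatrix}0&C\\-C^{-1}&0\end{pmatrix}.
\]

Let $\beta\ge0$ be a smooth function with integral $1$, supported close to $t_1$. For $(t,\e)$ near $(t^*,0)$ put $Y(t,\e)=PQ^{-1}$, where $P$ and $Q$ are the blocks of $\Phi^{q+\e\beta}_{[0,t]}$. At $(t^*,0)$ we have $Q=-C^{-1}$ and $Y=1-\Pi$. So $t^*$ is a conjugate time of $K+q$.

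Inserting $L(\e)$ between the two transfer matrices above would give $Y=1-\Pi+\e C^2$. By \eqref{eq-variation}, the derivative $\partial_\e Y(t^*,0)$ is therefore as close to $C^2$ as we wish, if the support of $\beta$ is small. Moreover, $\partial_tY=1+Y(K+q)Y$ for $\e=0$. Put $d=|t-t^*|+|\e|$. With respect to the decomposition of $\R^m$ into the kernel and the range of $\Pi$,
\[
Y(t,\e)=\begin{pmatrix}1+O(d)&O(d)\\O(d)&(t-t^*)+\e H+O(d^2)\end{pmatrix},
\]
where $H$ has no real eigenvalues. The inverse of $(t-t^*)+\e H$ has norm $O(1/d)$. Taking the Schur complement, we see that $Y(t,\e)$ is invertible for all small $d>0$. So for small $\e\ne0$ there is no conjugate time of $K+q+\e\beta$ in a fixed neighbourhood of $t^*$, and (d) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $K$ be symmetric. Then the eigenvalues are real. Write $P(t,\lambda)=P(\Phi^{\lambda\rho}_{[0,t]})$. If an eigenvalue $\lambda$ were not semisimple, there would be vectors $u\ne0$ and $u'$ such that both $y=Pu$ and $z=(\partial_\lambda P)u+Pu'$ vanish at $t=T$. They also vanish at $t=0$, and $\ddot z+(K+\lambda\rho)z=-\rho y$. Multiplying by $y$ and integrating gives $\int\rho|y|^2dt=0$, a contradiction.

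Conversely, suppose that the eigenvalues are real and semisimple for every weight. Put $K$ in the form (c) of Theorem \ref{thm2}. Let a bar denote the passage from a block triangular matrix to its block diagonal part. Applied to each of the four $m\times m$ entries, this operation gives homomorphisms $\g\to\bar\g$ and $G\to\bar G$, where $\bar\g$ and $\bar G$ belong to the symmetric uniform curvature $\bar K$. It sends transfer matrices to transfer matrices.

We claim that the bar is injective on $\JJ$. Let $N\in\JJ$ and $\bar N=0$. By Lemma \ref{lem-words}(iii) we can choose an interior point $\Phi_1$ of $\RR([0,T/2])$. By Theorem \ref{thm3} for $\bar K$, there is $\Phi_2\in\RR([T/2,T])$ such that $\Phi=\Phi_2\Phi_1$ satisfies $\bar\Phi=1$. For all small $s$ the matrix $\Phi U(sN)$ is the transfer matrix of some weight $q_s$, and its bar is $1$.

The function $\chi_{q_s}$ is the same for $K$ and for $\bar K$. It therefore vanishes at $\lambda=1$ to order at least $m$. By semisimplicity the eigenspace has dimension $m$, that is,
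\[
0=P(\Phi U(sN))=P(\Phi)+s\,\Phi_{11}N,
\]
where $\Phi_{11}$ is the upper left block of $\Phi$. This block is invertible, since its bar is $1$. Hence $N=0$, as claimed.

It follows that the kernel of $\g\to\bar\g$ consists of elements $1\otimes D$ with $D\in[\JJ,\JJ]$ and $\bar D=0$. For such $D$ and $A\in\JJ$, the matrix $[D,A]$ lies in $\JJ$ and has zero bar, so it vanishes. Thus the kernel is central. The algebra $\bar\g$ is closed under transposition, so it is reductive, and being perfect it is semisimple. Hence the radical of $\g$ is central. Since $\g=[\g,\g]$, the algebra $\g$ is semisimple.

By Weyl's theorem, $\R^2\otimes\R^m$ is a direct sum of irreducible $\g$-modules. The $\g$-invariant subspaces are the spaces $\R^2\otimes E$ with $E$ invariant under $\JJ$. So $\R^m$ is a direct sum of irreducible $\JJ$-invariant subspaces. By Theorem \ref{thm2}(b) and Lemma \ref{lem-Jordan}(ii), each of them has a positive definite scalar product in which $\JJ$ is symmetric. The orthogonal sum of these scalar products is the required invariant metric.
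\end{proof}

\section{Semi-Hamiltonian and Lagrangian systems}\label{s-Ham}

We now pass from one trajectory to an open set of trajectories. Following \cite[Section 4]{JK2}, a nondegenerate $2$-form $\sigma$ on $\DD$ makes a regular pair \emph{semi-Hamiltonian} if it is invariant under the flow of $X$ and vanishes on $\VV$. The form need not be closed and $\VV$ need not be integrable. It is shown there that
\begin{equation}\label{eq-metric}
g(V,W)=\sigma([X,V],W)
\end{equation}
is an invariant metric on $\VV$ in which $K$ is symmetric, and that $\sigma([X,V_i],[X,V_j])=0$ for a normal frame. In particular, $g$ determines $\sigma$.

\begin{definition}
A regular pair is \emph{full} at a point $x$ if the operators $K_j=D_X^jK$, $j\ge0$, and the identity generate $\operatorname{End}\VV(x)$ as an associative algebra. The pair has \emph{real spectrum near} $x$ if all segments of trajectories in some neighbourhood of $x$ have real spectrum.
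\end{definition}

Fullness is an open condition. No analyticity or uniformity is assumed in this section.

\begin{theorem}\label{thmH1}
Let a regular pair be full at $x_0$. It has real spectrum near $x_0$ if and only if, near $x_0$, it is semi-Hamiltonian with positive definite metric \eqref{eq-metric}. The form $\sigma$ is then unique up to multiplication by a positive first integral of $X$.
\end{theorem}

\begin{proof}
Sufficiency follows from the symmetry of $K$. Assume that the spectrum is real near $x_0$. Along a uniform segment the derivatives of $K(t)$ lie in the curvature algebra. By Theorem \ref{thm2}, every Jordan polynomial in the $K_j$ has real eigenvalues at the points of such segments. These points are dense by Remark \ref{r-uniform}, so the same holds at all points $x$ near $x_0$. By fullness and Lemma \ref{lem-Jordan}(ii), there is a positive definite scalar product $g_x$ on $\VV(x)$ in which all $K_j$ are symmetric.

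Choose $r$ so that $1,K_0,\dots,K_r$ generate $\operatorname{End}\VV$ near $x_0$. Consider the linear equations
\begin{equation}\label{eq-linear}
b(K_jv,v')=b(v,K_jv'),\qquad j=0,\dots,r,
\end{equation}
for a bilinear form $b$ on $\VV(x)$. If $b=g_x(S\,\cdot\,,\cdot\,)$, they say that $S$ commutes with $K_0,\dots,K_r$, that is, $S$ is scalar. So the solutions form a smooth line bundle. Let $g$ be a smooth positive definite section of it. Since $K_{r+1}$ is also symmetric for $g$, differentiating \eqref{eq-linear} shows that $D_Xg$ is a solution. Hence $D_Xg$ is a multiple of $g$, and after multiplying $g$ by a positive function we have $D_Xg=0$.

Take a $g$-orthonormal normal frame $V_i$ and put $H_i=[X,V_i]$. Define $\sigma$ by
\[
\sigma(H_i,V_j)=\delta_{ij},\qquad\sigma(V_i,V_j)=\sigma(H_i,H_j)=0.
\]
Since $[X,H_i]=-\sum_jK_i^jV_j$, the Lie derivative of $\sigma$ along $X$ vanishes on the pairs $(V_i,V_j)$ and $(H_i,V_j)$. On $(H_i,H_j)$ it equals $K^i_j-K_i^j=0$. This proves existence. Any other admissible metric is invariant and solves \eqref{eq-linear}, which gives uniqueness.
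\end{proof}

Consider next a system $\ddot x=F(t,x,\dot x)$ with $x\in\R^m$. In coordinates $(t,x,v)$, where $v=\dot x$, its dynamic pair is
\[
X=\partial_t+\sum v^i\partial_{x^i}+\sum F^i\partial_{v^i},\qquad\VV=\operatorname{span}\{\partial_{v^i}\},\qquad\DD=\ker dt.
\]
Let $\Lambda(z)\subset\bigwedge^3\DD(z)$ be spanned by the values at $z$ of the sections of $\bigwedge^3\VV$ and of their iterated Lie derivatives along $X$. We call the system \emph{nondegenerate} at $z$ if it is full at $z$ and
\[
\operatorname{codim}\Lambda(z)\le2m.\tag{N}
\]
This condition is open as well. It allows us to add to Theorem \ref{thmH1} two classical steps: the rescaling of a conformally closed form \cite{Lee} and the construction of a Lagrangian from a closed form \cite{CPT}.

\begin{theorem}\label{thmH2}
Let $m\ge3$ and let the system $\ddot x=F(t,x,\dot x)$ be nondegenerate at $z$. It has real spectrum near $z$ if and only if, near $z$, it is equivalent to the Euler--Lagrange system of a Lagrangian $\LL(t,x,v)$ with positive definite Hessian $\LL_{vv}$.
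\end{theorem}

\begin{proof}
Consider a $1$-form $\alpha=\LL\,dt+\sum p_i(dx^i-v^idt)$ with arbitrary functions $\LL$ and $p_i$. A direct computation gives
\[
d\alpha(X,\cdot)=\sum\big(X(p_i)-\LL_{x^i}\big)(dx^i-v^idt)+\sum\big(p_i-\LL_{v^i}\big)(dv^i-F^idt).
\]
So $d\alpha(X,\cdot)=0$ means that $p_i=\LL_{v^i}$ and that the Euler--Lagrange equations hold along $X$. In this case $d\alpha$ is invariant, it vanishes on $\VV$, and its metric \eqref{eq-metric} is $\LL_{vv}$. This proves sufficiency.

Conversely, take $\sigma$ from Theorem \ref{thmH1} and extend it by $\sigma(X,\cdot)=0$. It is then the pull-back of a nondegenerate form on the local space of trajectories, which has dimension $2m$. Every invariant $3$-form which vanishes on $\VV$ annihilates $\Lambda$. This applies to $d\sigma$, because $\VV$ is integrable. It also applies to $\theta\wedge\sigma$ for every $1$-form $\theta$ on the space of trajectories. The latter forms fill a space of dimension $2m$ at each point. So (N) gives $d\sigma=\theta\wedge\sigma$ for a unique smooth $\theta$.

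Differentiating, we get $d\theta\wedge\sigma=0$, and hence $d\theta=0$ since $m\ge3$. Locally $\theta=d\varphi$ with $X\varphi=0$, and $e^{-\varphi}\sigma$ is closed. A local primitive of this form is closed on the leaves of $\VV$. After subtracting a differential it vanishes on $\VV$, so it has the form $\alpha$ above. The corresponding function $\LL$ is the required Lagrangian.
\end{proof}

Nondegeneracy holds for typical Lagrangians, in the following sense.

\begin{proposition}
Let $m\ge3$, let $\LL_{vv}$ be positive definite, and fix a point $z$. After adding to $\LL$ an arbitrarily $C^\infty$-small function of $(t,x)$, the Euler--Lagrange system is nondegenerate at $z$.
\end{proposition}

\begin{proof}
Let $x(t)$ be the solution passing through $z$ at $t=0$. Add $\frac12\la S(t)(x-x(t)),x-x(t)\ra$ to $\LL$, with $S$ symmetric. This preserves the solution and the normal frames along it, and changes $K$ by $-\LL_{vv}^{-1}S$. In an orthonormal normal frame this is an arbitrary symmetric perturbation. Nondegeneracy is expressed by the nonvanishing of minors which are polynomial in a finite jet of $K(t)$ at $0$. So it suffices to find one symmetric $K(t)$ for which it holds.

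Take a symmetric polynomial matrix $K_*$ on $[0,1]$ whose values span all symmetric matrices. Then $G=Sp(2m,\R)$. Transport by the flow identifies $\VV(c(t))$ with the Lagrangian subspace $\ell(t)$ of solutions of the Jacobi equation which vanish at $t$. As $\ell$ runs over all Lagrangian subspaces, the spaces $\bigwedge^3\ell$ span the irreducible module of primitive $3$-vectors, which has codimension $2m$. Choose finitely many $\ell$ which suffice for this.

By Theorem \ref{thm3} on consecutive intervals, there is $q$ such that the curve $\ell(t)$ of $K_*+q$ passes through all the chosen subspaces. The spanning property survives the approximation of $q$ by a polynomial. By analyticity, the derivatives at $0$ span the same spaces as the values on $[0,1]$. So $K_*+q$ is full at $0$ and satisfies (N).
\end{proof}

\section{Special cases}\label{s-examples}

\begin{example}{\bf Pointwise symmetrizable curvature.}
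Let
\[
K(t)=\begin{pmatrix}1&1+t\\1+t^2&0\end{pmatrix},\qquad t\ge0.
\]
Each $K(t)$ has two distinct real eigenvalues, so it is symmetric in some scalar product. On any interval, the values of $K$ and the identity span all $2\times2$ matrices. Hence on every segment, however short, some weight produces a non-real eigenvalue, and conjugate times do not persist. Every matrix in $SL(4,\R)$ is the transfer matrix of $K+q$ for some weight $q$.
\end{example}

\begin{example}{\bf Indefinite metrics.}
Consider a non-null geodesic of an analytic pseudo-Riemannian manifold. Suppose that the Jacobi operators, written in a parallel frame of the normal bundle, generate the full matrix algebra. As in \eqref{eq-linear}, the only scalar products which make them symmetric are the multiples of the given metric. By Theorem \ref{thm2}, the geodesic has real spectrum exactly when the metric is definite on its normal space. In the indefinite case, if the Jacobi operators are diagonalizable over $\R$, scalar perturbations produce disappearing conjugate points of the kind found in \cite{Hel}.
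\end{example}

\begin{example}\label{ex-smooth}{\bf Uniformity cannot be omitted.}
We construct a smooth curvature with $m=9$ whose eigenvalues are real and semisimple for every weight, although conditions (b) and (c) of Theorem \ref{thm2} fail. The starting point is a pencil with real eigenvalues which cannot be symmetrized, a phenomenon observed by Lax \cite{Lax}. Let
\[
B_1=B_1'=\begin{pmatrix}-1&0&0\\0&0&0\\0&0&1\end{pmatrix},\quad
B_2=\begin{pmatrix}0&1&1\\1&0&1\\-1&1&0\end{pmatrix},\quad
B_2'=\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix}.
\]
Both $\det(x+yB_1+zB_2)$ and $\det(x+yB'_1+zB_2')$ equal $x(x^2-y^2-z^2)$. For real $(y,z)\neq0$ the roots in $x$ are simple, so the two pencils have equal ranks at all real points.

Put $B_3=-B_1-B_2$ and $A_j=\frac13+\frac1{10}B_j$ for $j=1,2,3$. These matrices are invertible and their sum is $1$. On $\R^9=(\R^3)^3$ let $\Pi_j$ be the three coordinate projections, and define
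\[
\iota(u)=(u,u,u),\qquad\pi(y_1,y_2,y_3)=\sum A_jy_j,\qquad\Pi=\iota\pi.
\]
Then $\pi\iota=1$, so $\Pi$ is a projection. Take nonzero smooth functions $\alpha$ and $\beta$, supported in $(0,T/2)$ and $(T/2,T)$ respectively, and put
\[
K(t)=\alpha(t)\Pi+\beta(t)(\Pi_1+2\Pi_2+3\Pi_3).
\]
Define $A'_j$ and $K'$ in the same way from $B_1'$ and $B_2'$. The matrices $A_j'$ are symmetric and positive definite, and $K'$ is symmetric in the metric $\sum\la A_j'y_j,y_j\ra$.

Fix a weight. Let $c_j(\lambda)$ and $d_j(\lambda)$ be the functions $\chi_\rho$ of the scalar curvatures $\alpha+j\beta$ and $j\beta$. The block $P$ of the transfer matrix of $K+\lambda\rho$ is $\sum_j\Pi_j(c_j\Pi+d_j(1-\Pi))$. Where all $d_j\ne0$, its determinant is
\[
(d_1d_2d_3)^3\det\sum_j\frac{c_j}{d_j}A_j.
\]
Hence $K$ and $K'$ have the same function $\chi_\rho$.

Writing $u=\pi(y)$ and $z_j=y_j-u$, we identify the kernel of $P$ with the space of solutions of
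\[
c_ju+d_jz_j=0\quad(j=1,2,3),\qquad\sum A_jz_j=0.
\]
If all $d_j\ne0$, it is isomorphic to the kernel of $\sum(c_j/d_j)A_j$. If exactly $k\ge1$ of the $d_j$ vanish, its dimension is $3k$ when the corresponding $c_j$ all vanish, and $3k-3$ otherwise. So for real $\lambda$ the eigenspaces of $K$ and $K'$ have equal dimensions. It follows that all eigenvalues for $K$ are real and semisimple.

However, the curvature algebra contains $\Pi\,\Pi_j\Pi=\iota A_j\pi$. It therefore contains $\iota B_1B_2B_1\pi$, which has the eigenvalues $\pm i$.
\end{example}

\begin{example}{\bf Real spectrum without a Lagrangian.}
In Theorem \ref{thmH2} neither $m\ge3$ nor (N) can be omitted. Let $m\ge2$ and $E=\diag(1,\dots,m)$, and put
\[
\Theta(p)=\Big(p_2,\ \tfrac12p_1^2+p_1p_2,\ 0,\dots,0\Big)+\operatorname{grad}\sum_{i=2}^{m-1}p_ip_{i+1}.
\]
Near $t=0$, and locally in the region $a=p_1+p_2>0$, the curves
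\[
x(t)=b+tp+t^3Ep+t^4\Theta(p),\qquad b,p\in\R^m,
\]
are the solutions of a system $\ddot x=F(t,\dot x)$. In the coordinates $(t,b,p)$ we have $X=\partial_t$. The distribution $\VV$ is given by $dt=0$ and $db=-S\,dp$, where $S=t+t^3E+t^4R$ and $R$ is the Jacobian matrix of $\Theta$.

With $W=\diag(a,1,\dots,1)$, the matrix $WS$ is symmetric. So the invariant form
\[
\sigma=a\,dp_1\wedge db_1+\sum_{i\ge2}dp_i\wedge db_i
\]
vanishes on $\VV$. Its metric $W\dot S$ is positive definite near $t=0$, and the system has real spectrum there.

We have $F_v=\ddot S\dot S^{-1}=6tE+12t^2R+O(t^3)$. The formula $K=-F_x+\frac12X(F_v)-\frac14F_v^2$ of \cite[Section 2.3]{JK2} gives $K=3E$ and $D_XK=12R$ at $t=0$. Since $R$ is tridiagonal with nonzero entries next to the diagonal, the system is full. For $m=2$ condition (N) holds trivially.

If a Lagrangian with positive definite Hessian existed, then by Theorem \ref{thmH1} some positive multiple $h\sigma$ would be closed. Restrict to a submanifold on which only $p_1,p_2,b_1,b_2$ vary. There $d\sigma=\theta\wedge\sigma$ with $\theta=dp_2/(p_1+p_2)$, so we would have $\theta=-d\log h$. This is impossible, because $d\theta\ne0$.
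\end{example}

\end{document}
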